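# Hyperspectral Super-Resolution: The Rank Threshold of Coupled Tensor Factorization

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hyperspectral super-resolution reconstructs an image cube from a spatially degraded copy, the hyperspectral image (HSI), and a spectrally degraded copy, the multispectral image (MSI). Kanatsoulis, Fu, Sidiropoulos and Ma proved that coupled canonical polyadic decomposition identifies a generic cube of sufficiently small rank. Their argument needs the MSI alone to have a unique decomposition, so no refinement of it can pass the parameter count of the MSI. In this work, we pass that count and locate the true limit. Let the MSI be $I\times J\times k$ and the HSI be $m\times n\times K$. If the HSI is identifiable and the image is not too elongated, then a generic rank-$F$ cube is recovered *if and only if* $F<k(IJ-mn)/(I+J-m-n)$. For fixed sensors with downsampling factor $d$, and under a similar shape condition, we remove the hypothesis on the HSI: the threshold is $\big(k+\min\{k/d,(K-k)/d^2\}\big)IJ/(I+J)-O(\sqrt I)$. This range includes ranks at which neither image is identifiable. We also treat unknown spatial degradation. In the example of Kanatsoulis *et al.*, the guaranteed rank rises from 1024 to 2785, and recovery can fail at 2786.

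## I. Introduction

Spectral cameras trade spatial resolution against spectral resolution. Hyperspectral super-resolution (HSR) combines an HSI and an MSI of one scene into a super-resolution image (SRI) that is fine in both respects. The two images together have far fewer entries than the SRI, so a model is needed. The basic theoretical question is how complex that model may be before the data stop determining the SRI.

The work in [1] models the SRI by a canonical polyadic decomposition (CPD). Its main theorem obtains the spatial factors from the MSI, using the uniqueness result of [2], and then obtains the spectral factor from the HSI by linear algebra. Guarantees for Tucker and block-term models followed [3]–[5], as did guarantees for regular sampling patterns [6].

Coupling is known to help when individual tensors are not identifiable [3], [7]. The closest general result that we know is [8]. It needs one fully identifiable tensor and, for each mode, a tensor that identifies that factor at full resolution. In HSR this still asks the MSI to identify both spatial factors. Better uniqueness theorems for a single tensor, such as [9], [10], can also be inserted into the proof of [1]. To our knowledge, the largest recoverable rank has not been determined beyond the range in which the MSI is identifiable.

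**Contributions:** We give a necessary and sufficient rank condition for recovery when the HSI is identifiable (Theorem 3). For fixed sensors and large images, we find the threshold for every number of hyperspectral bands. It is exact when there are many bands, and has relative error $O(I^{-1/2})$ otherwise (Theorem 4). We also give nearly matching bounds for the spatially blind problem (Theorem 5). Sharpness requires an explicit bound on the aspect ratio of the image.

The main idea is to place the columns of the spectral factor on an elliptic curve. The left null space of the Jacobian then becomes the space of sections of a tensor product of semistable vector bundles, whose dimension is known exactly.

## II. Problem Statement and Background

We write $I,J,K,m,n,k$ for the dimensions called $I_M,J_M,K_H,I_H,J_H,K_M$ in [1]. Put $p=I-m$ and $q=J-n$. Throughout,
$$3\le k<K,\qquad m,n,p,q\ge 2 .$$

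### A. Coupled Tensor Factorization

The SRI is $\underline Y_S=[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f\in\mathbb R^{I\times J\times K}$. We observe
$$\underline Y_H=[\![P_1A,P_2B,C]\!],\qquad \underline Y_M=[\![A,B,P_MC]\!],\tag{1}$$
where $P_1\in\mathbb R^{m\times I}$, $P_2\in\mathbb R^{n\times J}$ and $P_M\in\mathbb R^{k\times K}$ have full row rank. Without noise, the minimizers of the coupled least squares criterion of [1] are the real solutions of (1) with $F$ columns.

We call $F$ *recoverable* if, for Lebesgue-almost every $(A,B,C)$, every such solution yields $\underline Y_S$. Equivalently, recovery holds almost surely under every absolutely continuous distribution of the factors. If $F$ is not recoverable, neither is $F+1$, because the same term can be added to two competing solutions. Let $F^\star$ be the largest recoverable rank.

For $I\ge J\ge k$, [1, Theorem 3] states that
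$$F^\star\ge\min\{2^{\lfloor\log_2(kJ)\rfloor-2},\,mn\}.\tag{2}$$

### B. Challenges

The MSI cannot have a generically unique CPD unless
$$F\le \frac{IJk}{I+J+k-2}.\tag{3}$$
To pass (3), the HSI must help to determine the spatial factors. In addition, $k$ is small in practice, so the relevant ranks are comparable to $I+J$. General bounds that lose an additive term of order $I+J$ therefore cannot give even the leading constant.

## III. Algebraic Preliminaries

In this section the field is $\mathbb C$. "General" and "generic" mean outside a proper algebraic subset. A generic property of complex factors holds for almost all real factors.

### A. Uniqueness of Decompositions

An irreducible affine cone $X$ is *$F$-identifiable* if a sum of $F$ general points of $X$ has no other expression as a sum of $F$ points of $X$, up to order. For the cone of rank-one tensors, this is generic essential uniqueness of the CPD. It implies that $F$ general tangent spaces are linearly independent. The following is a partial converse.

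**Theorem 1** ([9, Theorem 1.5]) *Suppose that $X$ has nondegenerate Gauss map, i.e., a general tangent space determines its point of tangency up to scale and finitely many choices. If $F+1$ general tangent spaces are linearly independent, then $X$ is $F$-identifiable.*

For rank-one tensors with all dimensions at least two, the tangent space determines the point up to scale.

Let $F_H$ be the largest rank at which a generic $m\times n\times K$ CPD is essentially unique. Uniqueness then holds at all smaller ranks.

**Theorem 2** ([10, Theorem 4.8]) $F_H\ge\left\lfloor \frac{mnK}{m+n+K-2}\right\rfloor-(m+n+K-1)$.

### B. Vector Bundles on an Elliptic Curve

Fix an elliptic curve with structure sheaf $\mathcal O$. The *slope* of a vector bundle is its degree divided by its rank. A bundle is *semistable* if no nonzero subsheaf has larger slope. It is *stable* if all nonzero subsheaves of smaller rank have smaller slope. We use these standard facts; see [11], [12].

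- Stable bundles exist for every coprime rank and degree. Stability and semistability are open in families.
- Duals and tensor products of semistable bundles are semistable.
- $h^0(V)-h^1(V)=\deg V$, and $\operatorname{Ext}^1(U,V)\cong\operatorname{Hom}(V,U)^*$.
- Let $V$ be semistable. If its slope is positive, then $H^1(V)=0$. If its slope exceeds one, then $V$ is globally generated. If its slope is zero, then its twist by a general line bundle of degree zero has no nonzero sections.

Distinct points $t_1,\dots,t_u$ and nonzero vectors $\alpha_1,\dots,\alpha_u\in\mathbb C^r$ define a bundle
$$E=\{\sigma\in\mathcal O^r:\ \alpha_f^T\sigma(t_f)=0\text{ for all }f\}\tag{4}$$
of rank $r$ and degree $-u$.

**Lemma 1** *Let $u\ge r$, and let the points be general. The vectors can be chosen so that $E$ is a direct sum of pairwise non-isomorphic stable bundles of slope $-u/r$. For general vectors, $E$ is semistable.*

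*Proof:* First let $r$ and $u$ be coprime. The case $r=1$ is trivial. Otherwise $u>r$, so a stable bundle $V$ of rank $r$ and degree $u$ is globally generated. By Kleiman transversality, the determinant of $r$ general sections has $u$ simple zeros. The dual map $V^*\to\mathcal O^r$ exhibits $V^*$ in the form (4). The family (4) is irreducible, so its general member is stable.

In general, split the coordinates and the points into $\gcd(r,u)$ equal groups and take a direct sum. The summands have distinct determinants because the points are general. The last claim follows by openness. ∎

The next lemma is close to the maximal rank results of [13].

**Lemma 2** *Let $U$ be semistable. Let $V=\bigoplus_iV_i$, where the $V_i$ are pairwise non-isomorphic stable bundles with a common slope larger than that of $U$. If $\operatorname{rank}U\le\operatorname{rank}V$, then the maps $U\to V$ have no common nonzero null vector in a general fiber.*

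*Proof:* Let $N$ and $R$ be the kernel and image of the map $U\to V^{\oplus h}$ given by a basis of $\operatorname{Hom}(U,V)$. Suppose $N\ne0$. Then $N^*\otimes V_i$ has positive degree, so $\operatorname{Hom}(N,V_i)\neq0$.

Every map $U\to V_i$ vanishes on $N$. Hence $\operatorname{Hom}(N,V_i)$ embeds in $\operatorname{Ext}^1(R,V_i)\cong\operatorname{Hom}(V_i,R)^*$. Thus each $V_i$ has a nonzero map to $R\subset V^{\oplus h}$. By stability, this map is injective and lands in $V_i^{\oplus h}$. It follows that $\operatorname{rank}R\ge\operatorname{rank}V\ge\operatorname{rank}U$, which contradicts $N\ne0$. ∎

The link with tensors is as follows. A linear functional $T$ on $\mathbb C^{N_1\times N_2\times N_3}$ is a matrix of linear forms, with $\langle T,a\circ b\circ c\rangle=a^TT(c)b$. Take a line bundle $L$ of degree $N_3$ and identify $\mathbb C^{N_3}$ with $H^0(L)^*$. Let $c_f$ be evaluation at $t_f$, in a trivialization of the fiber. Then $T$ is a matrix of sections of $L$, and $T(c_f)=T(t_f)$.

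**Lemma 3** *Let $S,S'$ be finite sets with $\max\{1,|S|/N_1\}+\max\{1,|S'|/N_2\}<N_3$. For general $a_f\in\mathbb C^{N_1}$, $b_f\in\mathbb C^{N_2}$, $c_f\in\mathbb C^{N_3}$, the linear map*
$$\big((x_f)_{f\in S'},(y_f)_{f\in S}\big)\mapsto\sum_{f\in S'}x_f\circ b_f\circ c_f+\sum_{f\in S}a_f\circ y_f\circ c_f$$
*has nullity $|S\cap S'|$.*

*Proof:* Each $f\in S\cap S'$ gives a null vector $(x_f,y_f)=(a_f,-b_f)$. For the upper bound, one example suffices. By adding fresh indices, we may assume $|S|\ge N_1$ and $|S'|\ge N_2$.

Place the $c_f$ on the curve. Let $E$ and $G$ be the semistable bundles (4) defined by $(a_f)_{f\in S}$ and $(b_f)_{f\in S'}$. The annihilator of the image is $H^0(\mathcal K)$, where $\mathcal K\subset L^{N_1\times N_2}$ is cut out by $a_f^TT(t_f)=0$ for $f\in S$ and $T(t_f)b_f=0$ for $f\in S'$. This subsheaf has colength $|S|N_2+|S'|N_1-|S\cap S'|$.

The sheaf $\mathcal K$ contains $E\otimes G\otimes L$ with a quotient of finite length. That bundle is semistable of positive slope, so $H^1(\mathcal K)=0$. The rank of the map therefore equals the colength. ∎

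## IV. Degradation as Partial Knowledge of the Factors

After invertible changes of coordinates in the three modes, $P_1,P_2,P_M$ select the first $m,n,k$ coordinates. Write
$$A=\begin{bmatrix}\tilde A\\A'\end{bmatrix},\qquad B=\begin{bmatrix}\tilde B\\B'\end{bmatrix},\qquad \tilde C=P_MC,$$
where $A'$ has $p$ rows and $B'$ has $q$ rows. The HSI is $[\![\tilde A,\tilde B,C]\!]$, and it shares an $m\times n\times k$ corner with the MSI. The remaining MSI entries are
$$\Phi(A',B')=\big([\![\tilde A,B',\tilde C]\!],\ [\![A',\tilde B,\tilde C]\!],\ [\![A',B',\tilde C]\!]\big).$$
The map $\Phi$ has $F(p+q)$ inputs and $k(IJ-mn)$ outputs. Define
$$\Lambda=\frac{k(IJ-mn)}{p+q},\qquad \Gamma=\min\{(k-1)I+m,\ (k-1)J+n\}.$$

**Lemma 4**

1) *Let $F\le F_H$. Then the CPD of the SRI is generically essentially unique. Moreover, $F$ is recoverable if and only if, for almost all real factors, $(A',B')$ is the only real preimage of $\Phi(A',B')$.*
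2) *If the CPD of the SRI is generically essentially unique and $F$ is recoverable, then*
$$F\le\Lambda,\qquad F\le k\min\{I,J\},\qquad F(I+J+K-2)\le IJk+mn(K-k).$$

*Proof:* 1) By uniqueness for the HSI, any solution of (1) can be permuted and rescaled to have the true $\tilde A,\tilde B,C$. The remaining equations prescribe the value of $\Phi$. Essential uniqueness also forces the Khatri–Rao products $C\odot\tilde A$ and $C\odot\tilde B$ to have full column rank. Hence the normalized solution gives the true SRI exactly when it has the true $A',B'$. Both claims follow.

2) Near general factors, the solutions of (1) form a manifold of dimension at least $F(I+J+K)-IJk-mn(K-k)$. The factors that give the true SRI form a set of dimension $2F$. This proves the third inequality. Fixing $\tilde A,\tilde B,C$ removes all scaling freedom, so the same count for $\Phi$ gives $F\le\Lambda$. Fixing $B'$ as well gives $Fp\le pJk$. Symmetrically, $F\le Ik$. ∎

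## V. Identifiability Analysis

### A. When the Degradation Operators Are Known

Our main result shows that the count for $\Phi$ is the threshold.

**Theorem 3** *Let $F\le F_H$.*

1) *If $F<\min\{\Lambda,\Gamma\}$, then $F$ is recoverable.*
2) *If $F>\min\{\Lambda,kI,kJ\}$, or if $F=\Lambda<\Gamma$, then $F$ is not recoverable.*

*In particular, if $\Lambda<\Gamma$ and $\Lambda\le F_H$, then*
$$F^\star=\left\lceil\frac{k(IJ-mn)}{I+J-m-n}\right\rceil-1 .$$

Appendix A contains the proof. The condition $\Lambda\le F_H$ can be checked with Theorem 2. The condition $\Lambda<\Gamma$ restricts the shape of the image. If $m=I/d$, $n=J/d$ and $I\ge J$, it reads
$$\frac IJ<\frac{(k-1)d+1}{k+d-1},$$
which always holds for square images. Some restriction is necessary, since $\Lambda>kJ$ for very elongated images. When $\Gamma\le\Lambda$, the bounds in the two parts still differ by a factor less than $k/(k-1)$.

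Next we fix the sensors, let the image grow, and make no assumption on $F_H$.

**Theorem 4** *Fix $k$, $K$ and $d>1$. Let $m=I/d$, $n=J/d$, $M=IJ/(I+J)$, and*
$$1\le \frac IJ\le\frac{(k-1)(d-1)}{k+d-1}.\tag{5}$$
*The following hold for all sufficiently large $I$, with constants depending only on $k,K,d$.*

1) *If $K>k(d+1)$, then $F^\star=\lceil k(1+1/d)M\rceil-1$.*
2) *If $K\le k(d+1)$, then $R_0-O(\sqrt I)\le F^\star\le R_0$, where $R_0=\big(k+\frac{K-k}{d^2}\big)M$.*

Appendix B contains the proof. Each hyperspectral band thus adds about $M/d^2$ to the recoverable rank until $K=k(d+1)$, after which the threshold saturates.

The parameter counts of the MSI and the HSI are at most $kM$ and $KM/d$. For $k<K<k(d+1)$, the value $R_0$ exceeds both by a constant factor. Recovery then holds at ranks where each image has infinitely many inequivalent decompositions.

### B. When the Spatial Operators Are Unknown

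The blind criterion of [1] replaces $P_1A$ and $P_2B$ in (1) by free matrices. We define blind recoverability accordingly.

**Theorem 5** *Let $F\le F_H$. The rank $F$ is blindly recoverable if*
$$F+1<\min\Big\{\frac{kIJ}{I+J},\ (k-1)I,\ (k-1)J\Big\}.$$
*It is not blindly recoverable if $F>kIJ/(I+J-1)$.*

Appendix C contains the proof.

## VI. Examples

Table I evaluates the bounds on four formats from [1], with the spatial modes ordered so that $I\ge J$. The column "[1]" gives the better of (2) and [1, Corollary 1]. The lower bound on $F_H$ comes from Theorem 2. In every row $\Lambda<\Gamma$ and $\Lambda\le F_H$, so the last column is exact.

TABLE I: Recoverable ranks.

| Format | SRI | $m\times n$ | $k$ | $\Gamma$ | $F_H\ge$ | [1] | Limit (3) | $F^\star$ |
|---|---|---|---|---|---|---|---|---|
| Example in [1] | 600×520×180 | 150×130 | 8 | 3770 | 7204 | 1024 | 2216 | **2785** |
| Cuprite | 614×512×187 | 152×128 | 6 | 2688 | 7358 | 614 | 1669 | **2091** |
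| Indian Pines | 144×144×200 | 36×36 | 6 | 756 | 689 | 144 | 426 | **539** |
| Pavia University | 608×336×103 | 152×84 | 4 | 1092 | 3564 | 608 | 863 | **1082** |

For the first format, Theorem 5 places the blind threshold between 2227 and 2230, whereas [1] guarantees 1024. For the small Salinas format of [1], Theorem 2 is too weak to verify $\Lambda\le F_H$.

## VII. Conclusion

Coupled CPD recovers a generic SRI beyond the identifiability limit of the MSI. We determined the threshold exactly when the HSI is identifiable, and asymptotically for fixed sensors, in both cases under a bound on the aspect ratio. The results concern noiseless identifiability and do not provide an efficient algorithm. We have not determined the exact threshold for very elongated images, nor removed the $O(\sqrt I)$ term in Theorem 4.

## Appendix A: Proof of Theorem 3

Lemma 4 covers the case $F>\min\{\Lambda,kI,kJ\}$. It reduces the other claims to statements about $\Phi$.

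A functional on the target of $\Phi$ is a matrix of linear forms $T=\begin{bmatrix}0&T_{12}\\T_{21}&T_{22}\end{bmatrix}$, where $T_{22}$ is $p\times q$. We call $T$ a *stress* if it annihilates the image of the Jacobian $D\Phi$. This means that, for all $f$,
$$a_f^T\begin{bmatrix}T_{12}(\tilde c_f)\\T_{22}(\tilde c_f)\end{bmatrix}=0,\qquad \begin{bmatrix}T_{21}(\tilde c_f)&T_{22}(\tilde c_f)\end{bmatrix}b_f=0.\tag{6}$$

### A. A Configuration with Computable Stresses

Let $u>p$ and $v\ge q$ be integers. We construct $a_f$ for $f\le km+u$ and $b_f$ for $f\le kn+v$, and solve all the corresponding equations (6).

Choose general points $t_2,t_3,\dots$. Use Lemma 1 to define semistable bundles

- $E\subset\mathcal O^p$, by vectors $\alpha_f$ for $km<f\le km+u$;
- $G\subset\mathcal O^q$, by vectors $\beta_f$ for $kn<f\le kn+v$.

Next choose a general line bundle $L$ of degree $k$, and finally a general point $t_1$. Let $\tilde c_f$ be evaluation at $t_f$. For $j\le\max\{m,n\}$, put $D_j=t_{k(j-1)+1}+\dots+t_{kj}$. Then $H^0(L(-D_j))=0$.

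*The vectors $b_f$.* Put $b_f=(e_j,0)$ when $t_f\in D_j$ and $j\le n$. Put $b_f=(0,\beta_f)$ for $f>kn$. The first group of equations makes column $j$ of $T_{21}$ vanish on $D_j$. Hence the $b$-equations in (6) are equivalent to
$$T_{21}=0,\qquad T_{22}(t_f)\beta_f=0\quad(kn<f\le kn+v).$$

*The vectors $a_f$.* The analogous choice would leave scaling directions in the kernel of $D\Phi$, so we modify it. Let $\phi_0:E\to\mathcal O^p$ be the inclusion. At a point $t_f$ defining $E$, its fiber map has image $\alpha_f^\perp$ and a one-dimensional kernel, spanned by some $\kappa_f$. The bundle $E^*$ has slope $u/p>1$, so it is globally generated. We can therefore choose $\psi:E\to\mathcal O$ with $\psi(\kappa_f)\ne0$ for all these $f$.

For a small vector $w\in\mathbb C^p$, put $\phi_w=\phi_0+w\psi$. This map is invertible at the marked points that do not define $E$. At a point defining $E$, it has corank at most one, and it is invertible if $\alpha_f^Tw\neq0$. Indeed, applying $\alpha_f^T$ to $\phi_w\sigma=0$ then gives $\psi(\sigma)=0$. Hence $\phi_0\sigma=0$, and so $\sigma=0$.

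Let $Q=\bigoplus_{j\le m}\mathcal O(-D_j)\subset\mathcal O^m$. Define $\iota:Q\oplus E\to\mathcal O^m\oplus\mathcal O^p$ by
$$\iota(\tau,\sigma)=(s,\ \phi_0\sigma+ws_1),\qquad s=\tau+\psi(\sigma)e_1,$$
where $s_1$ is the first entry of $s$. This is a block triangular map followed by a constant unipotent map. Its determinant thus has simple zeros at $t_1,\dots,t_{km+u}$ and no other zeros. Its image consequently has the form (4), for vectors that we take as the $a_f$. For $f>km$ we may take
$$a_f=\big(-(\alpha_f^Tw)e_1,\ \alpha_f\big).\tag{7}$$
Note that $\iota(0,\sigma)=(\psi(\sigma)e_1,\phi_w\sigma)$ is injective on every fiber of $E$.

The $a$-equations say that each of the last $q$ columns of $T$ is a section of $\iota(Q\oplus E)\otimes L$. Also $H^0(Q\otimes L)=0$. The solutions of (6) therefore correspond bijectively to the rows $\sigma\in H^0(E\otimes L)^q$ that satisfy
$$\phi_w(t_f)\,\sigma(t_f)\beta_f=0\qquad(kn<f\le kn+v).\tag{8}$$
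Here the last $q$ columns of $T$ are $\iota(0,\sigma)$, and $T_{21}=0$. In particular, $T_{22}=\phi_w\sigma$.

### B. Recovery Below the Threshold

Let $F<\min\{\Lambda,\Gamma\}$. Put $u=\max\{F-km,p\}$ and $v=\max\{F-kn,q\}$. Since $IJ-mn=pq+mq+np$ and $k\ge3$, the hypothesis is equivalent to
$$u/p+v/q<k.$$
If $u=p$ and $v=q$, increase $u$ by one. The inequality survives because $p\ge2$. Exchanging the spatial modes if necessary, we may assume $u>p$.

Use the construction above, with $E$ and $G$ direct sums as in Lemma 1 and with $w$ general and small. Every $\phi_w(t_f)$ is invertible, so the solution space of (8) is $H^0(E\otimes G\otimes L)$. This bundle is semistable of positive slope. The solution space thus has dimension
$$kpq-uq-vp=k(IJ-mn)-(km+u)q-(kn+v)p .$$
This is the number of entries of $T$ minus the number of scalar equations, so the equations are independent. Those with $f\le F$ are a subset, and hence $D\Phi$ is injective. Discarding the other equations only enlarges the space of stresses.

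Suppose that $q\le p$. Apply Lemma 2 to $U=G^*$ and $V=E\otimes L$. Since $t_1$ was chosen after $E,G,L$, the following holds for $f=1$:
$$\bigcap_{T\text{ a stress}}\ker T_{22}(\tilde c_f)=0.\tag{9}$$
On the open set where $D\Phi$ is injective, the stresses form a vector bundle, so (9) is an open condition there. By permutation symmetry, general factors have injective $D\Phi$ and satisfy (9) for every $f$.

We pass to global uniqueness by a tangency argument of the kind used in [2], [14], [15]. Write $\omega=(\tilde A,\tilde B,\tilde C)$, $z=(A',B')$ and $\Psi(\omega,z)=(\omega,\Phi(z))$. For general $(\omega,z)$, the closure of the image of $\Psi$ is smooth at $\Psi(\omega,z)$, with tangent space $\operatorname{im}D\Psi(\omega,z)$. If $\Phi(\hat z)=\Phi(z)$, this tangent space contains $\operatorname{im}D\Psi(\omega,\hat z)$. Taking the vectors with zero $\omega$-component gives $\operatorname{im}D\Phi(\hat z)\subset\operatorname{im}D\Phi(z)$.

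Every stress at $z$ is therefore a stress at $\hat z$. Subtracting the two versions of (6) gives $T_{22}(\tilde c_f)(\hat b'_f-b'_f)=0$, so $\hat B'=B'$ by (9). With $B'$ fixed, $\Phi$ is affine in $A'$ with injective linear part. Hence $\hat A'=A'$.

If $p<q$, apply Lemma 2 to $U=E^*$ and $V=G\otimes L$ instead. This gives (9) for left kernels, and the same argument determines $A'$ first. This proves part 1.

### C. Failure at the Threshold

Let $F=\Lambda<\Gamma$, so that $\Phi$ is a square map. Put $u=F-km$ and $v=F-kn$. Then $u/p+v/q=k$, and both summands are less than $k-1$. Thus $u>p$ and $v>q$.

Consider the linear space $\mathcal Z$ of factors with $\tilde a_F=0$ and $\tilde b_F=0$. We claim that its general point has these properties:

- (i) the space of stresses has dimension at most one;
- (ii) every nonzero stress has $T(\tilde c_F)b_F\ne0$;
- (iii) every nonzero stress has $a_F^TT(\tilde c_F)\ne0$.

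Each property is a lower bound on the rank of a linear system, and so is Zariski open. By symmetry, it suffices to give an example of (i) and (ii).

Use the construction with general $\alpha_f,\beta_f$. Choose a small $w$ with $\alpha_F^Tw=0$ and $\alpha_f^Tw\ne0$ for $f\neq F$. This is possible because $p\ge2$. By (7), the configuration lies in $\mathcal Z$.

For $f\ne F$, equation (8) says that $\sigma(t_f)\beta_f=0$. On stresses, the map $\sigma\mapsto\sigma(t_F)\beta_F$ therefore has kernel $H^0(E\otimes G\otimes L)$. This kernel is zero, because the bundle is semistable of slope zero and $L$ is general. The map takes values in $\ker\phi_w(t_F)$, which proves (i). Also $T(t_F)b_F=\iota(0,\sigma(t_F)\beta_F)$, which proves (ii).

Now fix a real point of $\mathcal Z$ with (i)–(iii). For $\lambda>0$, let $z(\lambda)$ be obtained by replacing $(a_F',b_F')$ with $(\lambda a'_F,b'_F/\lambda)$. Write $\Phi_0$ for the present map $\Phi$. It is constant on this curve, and the solutions of (6) do not depend on $\lambda$. Hence $D\Phi_0(z(\lambda))$ has kernel spanned by $z'(\lambda)$ and image $T^\perp$, for one real stress $T\neq0$.

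By (ii), (iii) and (6), there are real vectors $\tilde a,\tilde b$ with
$$\tilde a^TT_{12}(\tilde c_F)b_F'=2,\qquad a_F'^TT_{21}(\tilde c_F)\tilde b=1.$$
Set $\tilde a_F=\epsilon\tilde a$ and $\tilde b_F=\epsilon\tilde b$. The map becomes $\Phi_\epsilon=\Phi_0+\epsilon\dot\Phi$, where
$$\langle T,\dot\Phi(z(\lambda))\rangle=\lambda+2/\lambda .$$
This function has the same value at $\lambda=1$ and $\lambda=2$, and has nonzero derivative at $\lambda=2$.

Let $y$ range over a complement of the line spanned by $z'(2)$. The function
$$\Xi_\epsilon(\lambda,y)=\epsilon^{-1}\big[\Phi_\epsilon(z(\lambda)+\epsilon y)-\Phi_\epsilon(z(1))\big]$$
extends smoothly to $\epsilon=0$, with
$$\Xi_0(\lambda,y)=D\Phi_0(z(\lambda))y+\dot\Phi(z(\lambda))-\dot\Phi(z(1)).$$
Since $\langle T,\Xi_0\rangle=\lambda+2/\lambda-3$, there is a zero $(2,y_0)$. At this zero, the $y$-derivative maps bijectively onto $T^\perp$, and the $\lambda$-derivative lies outside $T^\perp$. So $D\Xi_0$ is invertible there.

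For small $\epsilon\ne0$, the implicit function theorem gives a point $z^*$ near $z(2)$ with $\Phi_\epsilon(z^*)=\Phi_\epsilon(z(1))$. By the chain rule, $D\Phi_\epsilon(z^*)$ is invertible. This second solution therefore persists under all small perturbations of the true factors. Uniqueness fails on a nonempty open set, and Lemma 4 completes the proof. ∎

## Appendix B: Proof of Theorem 4

Put $\xi=J/(I+J)$, $\eta=I/(I+J)$ and $\rho=1/(d-1)$. Condition (5) gives
$$k(\xi-\rho\eta)\ge1,\qquad k(\eta-\rho\xi)\ge1.\tag{10}$$
Let $\pi$ be the projection onto the observed entries. The *coupled cone* is the closure of $\{\pi(a\circ b\circ c)\}$.

A general point of this cone determines $a\circ b\circ c$. So the cone has dimension $I+J+K-2$, and its $F$-identifiability implies that $F$ is recoverable. Its tangent space projects onto the tangent spaces of the rank-one HSI and MSI components. These determine $a,b,c$ up to scale, so the Gauss map is nondegenerate.

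### A. From a Small Rank Deficiency to Uniqueness

The next lemma adapts the stationarity argument of [10, Lemma 3.2], which is traced there to Ådlandsvik. The coupled cone needs an additional step, because its ambient representation is reducible.

**Lemma 5** *Let $X$ be the coupled cone, or a cone of third-order rank-one tensors with all dimensions at least two. Let $1\le s<R$ and $s\le\dim X$. In the coupled case, assume also that $s\le\min\{p,q\}$ and $R\le mn$. If $R$ general tangent spaces span a space of dimension greater than $R\dim X-s(s+1)/2$, then $X$ is $(R-s)$-identifiable.*

*Proof:* Let $\Sigma_r$ be the span of $r$ general tangent spaces. Let $\mathbb T$ be the tangent space at one more general point, with factors $a,b,c$. The numbers $\delta_r=\dim(\mathbb T\cap\Sigma_r)$ are nondecreasing, and $\sum_{r<R}\delta_r<s(s+1)/2$.

We claim that $\delta_{r+1}>\delta_r$ whenever $r<R$ and $0<\delta_r<s$. Given this, $\delta_{R-s}>0$ would make the sum at least $1+\dots+s$. Hence $\delta_{R-s}=0$, and Theorem 1 applies.

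Suppose instead that $0<\delta_r=\delta_{r+1}<s$, and put $Z=\mathbb T\cap\Sigma_r$. Replacing one of the $r$ points by a new general point leaves $Z$ unchanged, since both versions equal the intersection for all $r+1$ points. Replacing the points one at a time shows that $Z=\mathbb T\cap W$, where $W$ is the space of vectors that lie in $\Sigma_r$ for general choices of the points. The space $W$ is invariant under all linear symmetries of $X$.

For rank-one tensors, the ambient representation is irreducible. So $W$ is the whole space, contradicting $\delta_r<\dim X$.

For the coupled cone, the symmetries include all changes of basis that preserve $\ker P_1$, $\ker P_2$ and $\ker P_M$. Take a nonzero element
$$\zeta=\pi(x\circ b\circ c+a\circ y\circ c+a\circ b\circ z)\in Z.$$
If $x\notin\mathbb Ca$, choose $\ell$ with $\ell^Ta=0$ and $\ell^Tx=1$. Apply $\mathrm{Id}+x'\ell^T$ in the first mode, with small $x'\in\ker P_1$, and subtract $\zeta$. This shows that $\pi(x'\circ b\circ c)\in Z$, so $\delta_r\ge p$, a contradiction. Likewise $y\in\mathbb Cb$. We may thus write $\zeta=\pi(a\circ b\circ z)$.

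If $P_Mz\ne0$, the orbit of $\zeta$ spans the whole space, which is again impossible. So $P_Mz=0$, and $Z$ lies in the kernel of the projection to the MSI. The orbit of $\zeta$ spans that kernel, so $\Sigma_r$ contains it. The MSI images of $\mathbb T$ and $\Sigma_r$ therefore meet only in zero. By symmetry, the MSI images of all $r+1$ tangent spaces are independent.

Write $\zeta$ as a sum of tangent vectors at the $r$ points. Each summand has zero MSI image, so it has the form $\pi(a_f\circ b_f\circ z_f)$. In the HSI we obtain
$$\tilde a\circ\tilde b\circ z=\sum_{f\le r}\tilde a_f\circ\tilde b_f\circ z_f,\qquad z\neq0.$$
This contradicts the independence of $r+1\le mn$ general rank-one $m\times n$ matrices. ∎

Consider the format $N_1\times N_2\times K$, with $(N_1,N_2)=(I,J)$ or $(m,n)$. Let $R$ be the largest integer less than $KN_1N_2/(N_1+N_2)$. By (10), $K\xi>1$ and $K\eta>1$, so Lemma 3 applies with $S=S'=\{1,\dots,R\}$. Thus $R$ general tangent spaces span at least $R(N_1+N_2-1)=R\dim X-O(I)$ dimensions. Lemma 5 now gives
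$$F_H\ge KM/d-O(\sqrt I).$$
It also gives generic uniqueness of the CPD of the SRI up to rank $KM-O(\sqrt I)$.

Here $\Lambda=k(1+1/d)M$, and (5) implies $\Lambda<\Gamma$. If $K>k(d+1)$, then $\Lambda\le F_H$ for large $I$, and Theorem 3 proves part 1.

For part 2, note that $R_0/M$ is a constant less than $K$. For large $I$, the SRI therefore has a generically unique CPD at rank $\lfloor R_0\rfloor+1$. Since $IJk+mn(K-k)=R_0(I+J)$, Lemma 4 gives $F^\star\le R_0$.

For the lower bound, put $R=\lfloor R_0\rfloor$. By Lemma 5 with $s$ of order $\sqrt I$, it suffices to show that
$$(x_f,y_f)_{f\le R}\mapsto\sum_{f\le R}\pi\big(x_f\circ b_f\circ c_f+a_f\circ y_f\circ c_f\big)\tag{11}$$
has nullity $O(I)$ for general factors. We degenerate (11) into nine blocks, in the spirit of [16], [17].

### B. Allocation of the Unknowns

Let $\theta=(K-k)/(kd)\in(0,1]$, so that $K=k(1+d\theta)$ and $R_0=k\eta n(d+\theta)$. Put $\bar\mu=k(1-\theta)\xi$ and $\bar\nu=k(1-\theta)\eta$. Define
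$$I_1=m,\quad I_3=p\min\{1,\bar\mu\},\quad I_2=p-I_3,\qquad \mu_2=0,\quad\mu_3=\max\{1,\bar\mu\},$$
$$J_1=n,\quad J_3=q\min\{1,\bar\nu\},\quad J_2=q-J_3,\qquad \nu_2=0,\quad\nu_3=\max\{1,\bar\nu\}.$$
Split the rows and columns of the image into groups of sizes $I_i$ and $J_j$, rounded to integers. Cell $(1,1)$ has $K$ observed bands, and the other cells have $k$. Assign the following densities, where $i,j\in\{2,3\}$.

| Cell | $\mu_{ij}$ | $\nu_{ij}$ |
|---|---|---|
| $(1,1)$ | $K\xi$ | $K\eta$ |
| $(i,1)$ | $\mu_i$ | $k-\mu_i$ |
| $(1,j)$ | $k-\nu_j$ | $\nu_j$ |
| $(i,j)$ | $k\xi+\rho(k\xi-k\eta+\nu_j-\mu_i)$ | $k\eta+\rho(k\eta-k\xi+\mu_i-\nu_j)$ |

We verify three properties. The table and (10) are symmetric in the two spatial modes, so the mirror statements hold as well.

*(P1) In each cell, $\mu_{ij}+\nu_{ij}$ is the number of bands. Either one density is zero, or both are at least one.* This follows from (10), $1\le\mu_3\le k\xi$ and $1\le\nu_3\le k\eta$. In particular, $\nu_{ij}\ge k(\eta-\rho\xi)\ge1$ for $i,j\ge2$.

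*(P2) $\sum_jJ_j\nu_{ij}=R_0$ for each $i$.* We have $J_2\nu_2+J_3\nu_3=q\bar\nu$ and $q\rho=n$. For $i=1$, the sum is $nK\eta+q\bar\nu=R_0$. For $i\ge2$, it is
$$n(k-\mu_i)+qk\eta+n(k\eta-k\xi+\mu_i-\bar\nu)=k\eta(q+n+n\theta)=R_0.$$

*(P3) For each $j$, the partial sum $\sum_{l\le j}J_l\nu_{il}$ is nonincreasing over the indices $i$ with $I_i>0$.* Put $r=\xi/\eta$, which is less than $d$ by (10).

First let $j=1$. We have $\nu_{31}\le\nu_{21}$ and $\nu_{31}\le k-\bar\mu=k\eta(1+r\theta)\le\nu_{11}$. If $I_2>0$, we also need $K\eta\ge k$, that is, $d\theta\ge r$. In this case $\bar\mu<1$, so (10) gives
$$\theta>\max\{\rho/r,\ 1+\rho-1/r\}.$$
If $r\le1$, then $d\theta>d\rho>1\ge r$. If $r>1$, then $d\theta>d\rho+d(r-1)/r>r$.

For $j=2$, nothing is new if $J_2=0$. Otherwise $\nu_3=1$, so $\nu_{13}=1\le\nu_{23}\le\nu_{33}$, and the partial sum equals $R_0-J_3\nu_{i3}$. The case $j=3$ is (P2).

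### C. The Degeneration

For $f\le R$ and $I_i>0$, let $g_f(i)$ be the least $j$ with $f\le\sum_{l\le j}J_l\nu_{il}$. It exists by (P2), and it is nondecreasing in $i$ by (P3). Choose exponents with
$$\gamma_f(j+1)-\gamma_f(j)=-\max\{i:g_f(i)\le j\}-\tfrac12,\qquad\max\emptyset=0 .$$
The quantity $ij+\gamma_f(j)$ increases from $j$ to $j+1$ when $j<g_f(i)$, and decreases otherwise. Its unique maximizer is therefore $j=g_f(i)$.

In (11), multiply the output in cell $(i,j)$ by $\lambda^{ij}$, and multiply block $j$ of $b_f$ by $\lambda^{\gamma_f(j)}$. Rescale each block of the unknown $x_f$ to cancel its largest power, and let $\lambda\to\infty$. In the limit, block $i$ of $x_f$ appears only in cell $(i,g_f(i))$.

The coefficients of $y_f$ do not involve $b_f$, and the weight $\lambda^{ij}$ is symmetric. We can therefore apply the mirror construction to $a_f$ and $y_f$ at the same time. The limit is a direct sum over the nine cells, and its nullity bounds the generic nullity of (11) from above.

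Each summand has the form in Lemma 3, with
$$|S|\le I_i\mu_{ij}+1,\qquad |S'|\le J_j\nu_{ij}+1 .$$
Deleting $O(1)$ indices changes its nullity by $O(I)$. By (P1), there are three cases.

- If the cell is empty after rounding, it has only $O(I)$ unknowns.
- If both densities are at least one, then one of them exceeds one. After $O(1)$ deletions, Lemma 3 applies and gives nullity at most $R$.
- If one density is zero, its index set is empty. After $O(1)$ deletions, the other set has at most $k$ times as many elements as the relevant side of the cell. The map is then injective, because a generic Khatri–Rao product has full rank.

The total nullity is $O(I)$, as required. ∎

## Appendix C: Proof of Theorem 5

Since $F\le F_H$, every solution of the blind problem can be permuted and rescaled to have the true $C$. For sufficiency, it remains to show that, for general $A,B,\tilde C$,
$$[\![\hat A,\hat B,\tilde C]\!]=[\![A,B,\tilde C]\!]\ \Longrightarrow\ \hat a_f\circ\hat b_f=a_f\circ b_f\ \text{ for all }f.\tag{12}$$

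Let $X$ be the closure of the set of pairs $(g\circ h\circ c,\ a\circ b\circ c)$, with $c\in\mathbb C^k$ and auxiliary vectors $g,h\in\mathbb C^{F+1}$. At a general point, a tangent vector with zero first component has the form
$$\big(0,\ (x\circ b+a\circ y)\circ c\big).\tag{13}$$

Consider a linear relation among tangent vectors at $F+1$ general points. A generic $(F+1)\times(F+1)\times k$ CPD of rank $F+1$ is unique by Kruskal's theorem. All first components in the relation therefore vanish, and each vector has the form (13). Lemma 3, with $S=S'=\{1,\dots,F+1\}$, shows that each vector is zero. So the tangent spaces are independent.

A general tangent space determines both components of its point up to separate scalings. If it is also the tangent space at $(g\circ h\circ c,\ \lambda a\circ b\circ c)$, then it contains $(0,(\lambda-1)a\circ b\circ z)$ for every $z$. By (13), $\lambda=1$. The Gauss map is thus nondegenerate, and Theorem 1 shows that $X$ is $F$-identifiable. Attaching the same general $g_f,h_f$ to both decompositions in (12) proves (12).

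For the converse, fix $C$ and the two free HSI factors at their true values. The pairs $(\hat A,\hat B)$ that reproduce the MSI form, locally, a manifold of dimension at least $F(I+J)-IJk>F$. By Lemma 4, the CPD of the SRI is essentially unique, so the pairs that reproduce the SRI form a set of dimension $F$. Some solution therefore gives a different SRI. ∎
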